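# Very Strong Facets of the Acyclic Subgraph Polytope Have Dicycle Strength Bounded Away from Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Hall rate a valid inequality for the acyclic subgraph polytope in two ways: by its strength, taken against the trivial relaxation, and by its dicycle strength, taken against the dicycle relaxation. Each can approach 2 as the number $n$ of vertices grows. We ask whether one inequality can be extreme in both senses, and show that for large $n$ it cannot. For fixed $0<\alpha<1/2$ and large $n$, strength at least $2-n^{-\alpha}$ forces dicycle strength at most $2-\Omega(\alpha/\log(1/\alpha))$. Some facet of that strength reaches $2-2\alpha-o(1)$. For $1/4<\alpha<1/2$ the maximum tends to exactly $3/2$, and the threshold $1/4$ cannot be lowered. We also prove that every valid inequality has dicycle strength at most $2-\Omega(1/\log n)$. This gains a factor $\log\log n$ over the bound that follows from Seymour's theorem.

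## 1 Introduction

Let $P_{AC}$ be the convex hull of the incidence vectors of the acyclic arc sets in the complete digraph on a set $V$ of $n$ vertices. Two of its relaxations are

$$P=\{x\ge 0: x_{uv}+x_{vu}\le 1 \text{ for all } u\ne v\},\qquad P_d=\{x\in P: x(C)\le |C|-1\text{ for all dicycles } C\}.$$

By an *inequality* we always mean an inequality $ax\le b$ that is valid for $P_{AC}$, with $a\ge0$ and $a\neq0$. Goemans and Hall [GH96] define its *strength* $s$ and its *dicycle strength* $d$ by

$$s=\frac{\max\{ax:x\in P\}}{b},\qquad d=\frac{\max\{ax:x\in P_d\}}{b}.$$

One always has $d\le s\le 2$. They show that the strongest facets have $s=2-O(n^{-1/2})$. They also notice that the two measures rank their small Paley inequalities and the fences in opposite orders. Newman and Vempala [NV01] later proved that $d$ can approach 2 as well.

It is natural to ask whether the disagreement is an accident of small examples. *Are the strongest facets also the strongest in the dicycle sense? If not, how much of one strength must be given up to obtain the other?*

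Table 1 gives our answer. The strongest facets have dicycle strength at most $3/2+o(1)$. Conversely, inequalities whose dicycle strength tends to 2 have strength at most $2-n^{-o(1)}$. The trade-off jumps at strength $2-n^{-1/4}$, where the attainable dicycle strength passes from $3/2$ to at least $5/3$.

| Required strength | Every inequality has $d$ at most | Some facet has $d$ at least |
|---|---|---|
| $s\ge 2-n^{-\alpha}$, $\ \frac14<\alpha<\frac12$ | $\frac32+o(1)$ | $\frac32-o(1)$ |
| $s\ge 2-n^{-\alpha}$, $\ 0<\alpha\le\frac14$ | $2-\dfrac{c\,\alpha}{\ln(1/\alpha)}$ | $2-\dfrac1{\lceil 1/(2\alpha)\rceil}-o(1)$ |
| none | $2-\dfrac{1}{128\ln 4n}$ | $2-O\Big(\dfrac{\log\log n}{\log n}\Big)$ |

**Table 1.** Dicycle strength under a requirement on strength. Here $\alpha$ is fixed, $n$ is large, and $c>0$ is an absolute constant.

The first row is asymptotically exact. In the distance to 2, the second row leaves a factor $O(\log(1/\alpha))$ open, and the third a factor $O(\log\log n)$. The facets in the last column come from an averaging argument and are not explicit.

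The first two rows can also be read as packing theorems. Consider an oriented graph with $m$ arcs and its best valid inequality with unit coefficients. By linear programming duality, the maximum fractional packing of dicycles has value $(1-d/s)m$. So if every feedback arc set has at least $(\frac12-n^{-\alpha})m$ arcs and $n$ is large, there is a fractional packing of value $\Omega(\alpha m/\log(1/\alpha))$. If $\alpha>1/4$, there is one of value $(\frac14-o(1))m$.

The best earlier bound that we know for these problems is Seymour's theorem [Se95], in the weighted form of [ENSS98]. It gives a packing of value $\Omega(m/(\log n\log\log n))$, and it gives $d\le 2-\Omega(1/(\log n\log\log n))$ in all three rows. The same factor appears in recent decomposition theorems for digraphs [HHWZ25].

Amini, Griffiths and Huc [AGH11] find and count dicycles of lengths 4 and 6 in evenly oriented graphs. Fox, Himwich and Mani [FHM22] bound the minimum feedback arc set when a subdigraph is forbidden. Such results do not directly give a large packing. For that, dicycles must survive the deletion of a constant fraction of the arcs, and such a deletion destroys a hypothesis of precision $n^{-\alpha}$.

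Section 2 expresses the two strengths through discrepancies and lengths. Sections 3 and 4 prove the upper bounds in the first and second rows. Section 5 obtains the lower bounds from sparse relatives of the Paley tournaments. Section 6 treats the third row.

## 2 Strength and Discrepancy

Call an inequality $ax\le b$ *reduced* if $\min(a_{uv},a_{vu})=0$ for all pairs, the coefficients sum to 1, and $b=\max\{ax:x\in P_{AC}\}$.

Any inequality can be replaced by a reduced one without decreasing $s$ or $d$. First make $b$ tight. Then subtract $\min(a_{uv},a_{vu})$ from both coefficients of each pair. This lowers the maxima over $P_{AC}$ and $P$ by the same amount, and the maximum over $P_d$ by at most that amount. Finally, rescale. If no coefficient remains, then $s,d\le1$ and we take $x_{uv}\le 1$ instead. It therefore suffices to prove our upper bounds for reduced inequalities.

A *distribution* is a probability distribution on $V\times V$. For a function $\mu\geq 0$ on $V\times V$, put $K=\mu-\mu^T$ and define the *discrepancy*

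$$\Delta(\mu)=\max\sum_{u,v}K(u,v)\langle f_u,g_v\rangle ,$$

where $f_u,g_v$ range over real Euclidean vectors of norm at most 1. This function is continuous, homogeneous and subadditive, and it is at most twice the total mass of $\mu$. For arbitrary vectors,

$$\Big|\sum_{u,v}K(u,v)\langle f_u,g_v\rangle\Big|\le\Delta(\mu)\,\max_u\|f_u\|\,\max_v\|g_v\|. \tag{1}$$

A *length function* is a map $y:V\times V\to[0,1]$ with $y(u,u)=1$ and $y(u,w)\le y(u,v)+y(v,w)$ for all $u,v,w$. Under such a function every nonempty closed walk has length at least 1. We write $y(\mu)=\sum_{u,v}\mu(u,v)y(u,v)$.

The next lemma uses the relation between orderings and the cut norm from [CMM07]. It also uses Grothendieck's inequality (see [AN06]): the maximum defining $\Delta$ is at most twice the maximum over scalars $f_u,g_v\in\{\pm1\}$.

**Lemma 1.** *For every reduced inequality $\mu x\le b$ there is a length function $y$ such that*

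$$\Delta(\mu)\le16(2-s),\qquad y(\mu)\le 1-d/2,\qquad \Delta(\mu)+y(\mu)\le 16(2-d).$$

*Proof.* Write $b=(1+\delta)/2$, where $0\le\delta\le1$. Let $x^*$ maximize $\mu x$ over $P_d$, with value $1-\eta$. Then $s=2/(1+\delta)$ and $d=2(1-\eta)/(1+\delta)$. Hence

$$\delta\le2-s,\qquad \eta\le1-d/2,\qquad \delta+\eta\le2-d.$$

It remains to obtain $y(\mu)\le\eta$ and $\Delta(\mu)\le16\delta$.

Give the arcs the lengths $1-x^*$, so that every dicycle has length at least 1. Let $y(u,v)$ be the minimum of 1 and the length of a shortest nonempty walk from $u$ to $v$. This is a length function, and $y(\mu)\le\eta$.

In any linear ordering, the sum of $K(u,v)$ over pairs with $u$ before $v$ is at most $\delta$. Let $S,T$ be disjoint, and let $W$ contain the other vertices. Choose one of the block orders $(W,S,T)$ and $(S,T,W)$ at random, and order each block at random. The expected sum is $K(S,T)$, the sum of $K$ over $S\times T$. Thus $|K(S,T)|\le\delta$.

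For $f,g\in\{\pm1\}^V$, the vectors $p=(f+g)/2$ and $q=(f-g)/2$ have disjoint supports and entries $0,\pm1$. Therefore $f^TKg=2q^TKp\le8\delta$, and Grothendieck's inequality finishes the proof. ∎

A *circulation* is a distribution whose two marginals agree. We write $H$ for entropy, with natural logarithms.

**Lemma 2.** *For every distribution $\mu$ there is a function $\rho\ge0$ of total mass $|\rho|\le\Delta(\mu)/2$ such that $\bar\mu=(\mu+\rho)/(1+|\rho|)$ is a circulation. For every length function $y$,*

$$\Delta(\bar\mu)\le2\Delta(\mu),\qquad y(\bar\mu)\le y(\mu)+\tfrac12\Delta(\mu),\qquad H(\bar\mu)\le H(\mu)+\ln2+\Delta(\mu)\ln n .$$

*Proof.* Taking $g_v=1$ and $f_u=\pm1$ gives $\sum_u|\sum_vK(u,v)|\le\Delta(\mu)$. Let $\rho$ carry the surplus from the vertices with excess inflow to those with excess outflow. The first two bounds follow at once. For the third, $\bar\mu$ is a mixture of $\mu$ with a distribution that has weight at most $|\rho|$ and entropy at most $2\ln n$. ∎

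Let $\mu$ be a circulation with marginal $\pi$. We disregard vertices with $\pi(u)=0$. The *backward walk* has transition matrix $R(u,x)=\mu(x,u)/\pi(u)$ and stationary distribution $\pi$. Put

$$\phi_{ij}(u,v)=\sum_{x,z}R^i(u,x)\,y(x,z)\,R^j(v,z)\in[0,1].$$

**Lemma 3.** *For every circulation $\mu$, length function $y$ and integer $k\ge1$,*

$$1-2k\,y(\mu)\le\sum_{i+j=k-1}\Big|\sum_{u,v}K(u,v)\phi_{ij}(u,v)\Big| .$$

*Proof.* Let $\Pi=\operatorname{diag}(\pi)$ and $F=\Pi^{-1}\mu$. Then $\Pi F^k$ is the law of the two ends of a stationary forward walk with $k$ steps. The triangle inequality gives $y(\Pi F^k)\le k\,y(\mu)$. The transpose of $\Pi F^k$ is $\Pi R^k$. Since $y(x,z)+y(z,x)\ge1$, we get $y(\Pi R^k)\ge1-k\,y(\mu)$.

Now $\Pi F^i=(R^i)^T\Pi$ and $\Pi(F-R)=K$, so

$$\Pi F^k-\Pi R^k=\sum_{i+j=k-1}\Pi F^i(F-R)R^j=\sum_{i+j=k-1}(R^i)^TKR^j .$$

Multiply entrywise by $y$ and sum. ∎

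We shall bound each term in Lemma 3 by (1), after removing an error term. If $0\le\psi(u,v)\le\omega(u)$ for all $u,v$, or $0\le\psi(u,v)\le\omega(v)$ for all $u,v$, then

$$\Big|\sum_{u,v}K(u,v)\psi(u,v)\Big|\le\sum_u\pi(u)\omega(u). \tag{2}$$

Indeed, the contributions of $\mu$ and of $\mu^T$ both lie between 0 and the right-hand side.

## 3 Dicycle Strength of the Strongest Facets

For the strongest inequalities, walks of two steps are enough. Paths of length two in opposite directions were also compared in [AGH11], in order to count 4-dicycles.

**Theorem 4.** *Every inequality satisfies $d\le\frac32+80\,n^{1/4}(2-s)$.*

*Proof.* Take a reduced inequality $\mu x\le b$, with $y$ as in Lemma 1, and put $\Delta=\Delta(\mu)$. In the definition of $\Delta$, let the $g_v$ be the standard basis vectors and let $f_u$ be a unit vector in the direction of $K(u,\cdot)$. This gives $\sum_u\|K(u,\cdot)\|\le\Delta$. Since the inequality is reduced, $\mu(v,u)\le|K(u,v)|$ for all $u,v$.

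Let $\pi$ and $R$ belong to the circulation $\bar\mu$ of Lemma 2. Then

$$\sum_u\pi(u)\|R(u,\cdot)\|=\sum_u\|\bar\mu(\cdot,u)\|\le\Delta+|\rho|\le2\Delta .$$

Call $u$ *heavy* if $\|R(u,\cdot)\|>n^{-1/4}$. The heavy vertices have total $\pi$-mass at most $2\Delta n^{1/4}$.

Apply Lemma 3 to $\bar\mu$ with $k=2$. We have $\phi_{10}(u,v)=\langle R(u,\cdot),y(\cdot,v)\rangle$ and $\|y(\cdot,v)\|\le\sqrt n$. By (2), the heavy $u$ contribute at most $2\Delta n^{1/4}$ to this term. By (1), the other $u$ contribute at most $\Delta(\bar\mu)n^{-1/4}\sqrt n\le2\Delta n^{1/4}$. The term $\phi_{01}$ is treated in the same way, with $v$ in place of $u$.

Hence $1-4y(\bar\mu)\le8\Delta n^{1/4}$, and Lemma 2 gives $y(\mu)\ge\frac14-\frac52\Delta n^{1/4}$. By Lemma 1,

$$d\le2-2y(\mu)\le\tfrac32+5\Delta n^{1/4}\le\tfrac32+80\,n^{1/4}(2-s). \qquad ∎$$

In particular, a facet of maximum strength has dicycle strength at most $\frac32+O(n^{-1/4})$.

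## 4 The General Trade-off

For $\alpha\le1/4$ we need longer walks, and these may spread very unevenly. We therefore replace the given weights by a distribution that minimizes a combination of discrepancy, entropy and length. Minimality will force the walk to forget its starting point at an exponential rate.

For a circulation, let

$$I_r=\sum_{u,z}\pi(u)R^r(u,z)\ln\frac{R^r(u,z)}{\pi(z)}$$

be the mutual information between the ends of a walk with $r$ steps. Note that $I_0\le\ln n$. We write $x^+=\max(x,0)$. Since $(\ln w)^+\le\ln w+1/w$, a positive random variable $W$ satisfies

$$\mathbb E(\ln W)^+\le\mathbb E\ln W+1\qquad\text{whenever }\ \mathbb E(1/W)\le1. \tag{3}$$

The next lemma lowers the entropy by about $I_r$, at a price in discrepancy that depends only on $I_r-I_{r+1}$. The idea of charging discrepancy to information revealed comes from communication complexity; see Braverman and Weinstein [BW16].

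**Lemma 5.** *Let $\mu$ be a circulation, let $r\ge0$ be an integer, and let $0<\varepsilon\le1$. There is a random distribution $\nu$ with $\mathbb E\nu=\mu$ such that*

$$\mathbb E H(\nu)\le H(\mu)-I_r+\ln2,$$

$$\mathbb E\ln(\Delta(\nu)+\varepsilon)\le\ln(\Delta(\mu)+\varepsilon)+I_r-I_{r+1}+15 .$$

*Proof.* Write $\Delta=\Delta(\mu)$. The *level* of $w\in[0,1]$ is $\lfloor-\ln w\rfloor$, and the level of 0 is $\infty$.

Draw a pair $(U,U')$ from $\mu$ and toss a fair coin. Put $(X,X')=(U,U')$ on heads and $(X,X')=(U',U)$ on tails. In both cases $X$ has law $\pi$. Draw $Z$ from $R^r(X,\cdot)$. The *label* of the outcome is $T=(Z,i,j)$, where $i$ is the level of $R^r(X,Z)$ and $j$ is the level of $R^{r+1}(X',Z)$. Put $M=j-i$, which may be $\infty$.

Let $\nu$ be the conditional law of $(U,U')$ given $T$. Then $\mathbb E\nu=\mu$. The first claim follows from

$$H(\mu)-\mathbb EH(\nu)=I(U,U';T)\ge I(U,U';Z)\ge I(U,U',\text{coin};Z)-\ln2\ge I_r-\ln2 .$$

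*The discrepancy of the pieces.* For a label $T=(z,i,j)$, let $\sigma_T(u)$ equal $R^r(u,z)$ if this number has level $i$, and 0 otherwise. Let $\tau_T(v)$ equal 1 if $R^{r+1}(v,z)$ has level $j$, and 0 otherwise. The joint probability of the pair $(u,v)$ and the label $T$ is

$$\mu_T(u,v)=\tfrac12\mu(u,v)\big(\sigma_T(u)\tau_T(v)+\sigma_T(v)\tau_T(u)\big).$$

Fix an integer $m$, and let $T$ range over the labels with $j-i=m$. For any vectors $f^T_u,g^T_v$ of norm at most 1, indexed by these labels, we claim that

$$\Big|\sum_T\sum_{u,v}K(u,v)\sigma_T(u)\tau_T(v)\langle f^T_u,g^T_v\rangle\Big|\le\Delta\, e^{(m+1)/2}. \tag{4}$$

To see this, apply (1) to

$$f_u=\bigoplus_Te^{i/2}\sigma_T(u)f^T_u,\qquad g_v=\bigoplus_Te^{-i/2}\tau_T(v)g^T_v .$$

In each direct sum, each $z$ accounts for at most one nonzero summand. In the first, $e^iR^r(u,z)\le1$, so $\|f_u\|^2\le\sum_zR^r(u,z)=1$. In the second, $e^{-i}=e^{m-j}\le e^{m+1}R^{r+1}(v,z)$, so $\|g_v\|^2\le e^{m+1}$. This proves (4). The same bound holds with $\sigma$ and $\tau$ exchanged.

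The factor multiplying $\mu$ in $\mu_T$ is symmetric in $u$ and $v$. So (4) yields

$$\mathbb E\big[\Delta(\nu)\mathbf 1_{M=m}\big]=\sum_T\Delta(\mu_T)\le\Delta\, e^{(m+1)/2}.$$

Summing over $m$, we obtain

$$\mathbb E\big[\Delta(\nu)e^{-M^+}\big]\le\Delta\sqrt e\sum_{m\in\mathbb Z}e^{-|m|/2}\le7\Delta .$$

Now put

$$W=\frac{\Delta(\nu)+\varepsilon}{\Delta+\varepsilon},\qquad\Lambda=\ln\frac3{\Delta+\varepsilon}\ge0,\qquad N=\min(M^+,\Lambda).$$

Since $W\le e^\Lambda$, we have $\mathbb E[We^{-N}]\le\mathbb E[We^{-M^+}]+1\le8$. By Jensen's inequality,

$$\mathbb E\ln W\le\mathbb EN+\ln8. \tag{5}$$

*The mean of $N$ on heads.* On heads, the law of $Z$ given $X'$ is $R^{r+1}(X',\cdot)$. The ratio $W'=R^r(X,Z)/R^{r+1}(X',Z)$ therefore satisfies $\mathbb E[\ln W'\mid\text{heads}]=I_r-I_{r+1}$. It also satisfies $\mathbb E[1/W'\mid\text{heads}]\le1$. Since $M\le\ln W'+1$, inequality (3) gives

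$$\mathbb E[N\mid\text{heads}]\le I_r-I_{r+1}+2 .$$

*The mean of $N$ on tails.* Taking all vectors in (4) equal to the scalar 1 gives

$$\big|\Pr(M=m\mid\text{heads})-\Pr(M=m\mid\text{tails})\big|\le\Delta\, e^{(m+1)/2}.$$

The variable $\Lambda-N$ vanishes when $M\ge\Lambda$, and lies between 0 and $\Lambda-M$ otherwise. Hence the two conditional means of $N$ differ by at most

$$\Delta\, e^{(\Lambda+1)/2}\sum_{m<\Lambda}(\Lambda-m)e^{-(\Lambda-m)/2}\le5\sqrt{6e}<21 .$$

Here we used $\Delta e^{\Lambda/2}\le\sqrt{3\Delta}\le\sqrt6$. The sum is at most the integral of $xe^{-x/2}$ over $x\geq 0$ plus its maximum, which is $4+2/e<5$.

Thus $\mathbb EN\le I_r-I_{r+1}+12.5$, and (5) gives the second claim. ∎

**Theorem 6.** *Let $0<\eta\le10^{-3}$. Every inequality with dicycle strength $d\ge2-2\eta$ has strength*

$$s\le2-\tfrac1{16}\,e^{-1/\eta^2}\,n^{-512\,\eta\ln(1/\eta)} .$$

*Proof.* Take a reduced inequality $\mu_0x\le b$ and the length function of Lemma 1, so that $y(\mu_0)\le\eta$. Put

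$$L=\ln n,\qquad h=\Big\lfloor\frac1{32\eta}\Big\rfloor,\qquad\gamma=\frac{2\ln(1/\eta)}h,\qquad\beta=\frac{1+\gamma L}\eta,\qquad\varepsilon=e^{-1/\eta^2}n^{-4\gamma}.$$

Then $64\eta\le\gamma\le128\,\eta\ln(1/\eta)<1$ and $\beta\le n^\gamma/\eta$. By Lemma 1, it suffices to show that $\Delta(\mu_0)>\varepsilon$. Suppose that $\Delta(\mu_0)\le\varepsilon$.

*Choice of a circulation.* Let $\mu_1$ minimize the continuous function

$$\Psi(\nu)=\ln(\Delta(\nu)+\varepsilon)+\gamma H(\nu)+\beta\,y(\nu)$$

over all distributions. Since $H\le2L$,

$$\Psi(\mu_1)\le\Psi(\mu_0)\le\ln(2\varepsilon)+3\gamma L+1. \tag{6}$$

In particular $\Delta(\mu_1)\le6\varepsilon n^{3\gamma}$. Let $\mu=\bar\mu_1$ be the circulation of Lemma 2. Then

$$\Psi(\mu)\le\Psi(\mu_1)+2\ln2+\Delta(\mu_1)(\gamma L+\beta/2)\le\Psi(\mu_1)+2, \tag{7}$$

because $\Delta(\mu_1)(\gamma L+\beta/2)\le2\beta\Delta(\mu_1)\le12e^{-1/\eta^2}/\eta<1/2$.

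We also have $\Psi(\mu)\ge\ln\varepsilon+\beta\,y(\mu)$. With (6) and (7), this gives $\beta\,y(\mu)\le4(1+\gamma L)$. Altogether,

$$y(\mu)\le4\eta,\qquad\Delta(\mu)\le12\varepsilon n^{3\gamma}. \tag{8}$$

*Decay of information.* Apply Lemma 5 to $\mu$. Since $y(\cdot)$ is linear and $\mu_1$ is a minimizer,

$$\Psi(\mu_1)\le\mathbb E\Psi(\nu)\le\Psi(\mu)+I_r-I_{r+1}+15-\gamma(I_r-\ln2).$$

By (7), it follows that $I_{r+1}\le(1-\gamma)I_r+18$ for every $r\ge0$. Hence, for all $r\ge h$,

$$I_r+1\le e^{-\gamma h}L+\frac{18}\gamma+1\le J,\qquad\text{where } J=\eta^2L+\frac1\eta .$$

*Reversal of the walk.* Put $k=2h\le1/(16\eta)$ and $\theta=4kJ$. In each term of Lemma 3, one of $i,j$ is at least $h$. We treat $i\ge h$; the other case is symmetric.

Let $Q(u,x)$ equal $R^i(u,x)$ if $R^i(u,x)\le e^\theta\pi(x)$, and 0 otherwise. Put $\omega(u)=1-\sum_xQ(u,x)$. Apply (3) to the ratio $R^i(u,x)/\pi(x)$ under the law $\pi(u)R^i(u,x)$. Markov's inequality then gives

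$$\sum_u\pi(u)\omega(u)\le\frac{I_i+1}\theta\le\frac1{4k}.$$

Define vectors indexed by $x$ by

$$f_u(x)=\frac{Q(u,x)}{\sqrt{\pi(x)}},\qquad g_v(x)=\sqrt{\pi(x)}\sum_zy(x,z)R^j(v,z).$$

Then $\|f_u\|^2\le e^\theta$ and $\|g_v\|\le1$. Moreover, $0\le\phi_{ij}(u,v)-\langle f_u,g_v\rangle\le\omega(u)$. By (1) and (2), the term is at most $\Delta(\mu)e^{\theta/2}+1/(4k)$.

There are $k$ terms, and $1-2k\,y(\mu)\ge1/2$ by (8). Lemma 3 therefore gives

$$k\,\Delta(\mu)\,e^{2kJ}\ge\tfrac14 .$$

On the other hand, $2kJ\le\eta L/8+1/(8\eta^2)$, so (8) gives

$$k\,\Delta(\mu)\,e^{2kJ}\le\frac{12}{16\eta}\,e^{-7/(8\eta^2)}\,n^{\eta/8-\gamma}<\tfrac14 .$$

This is a contradiction. ∎

## 5 Sparse Paley Inequalities

For the lower bounds we need strong inequalities whose supports have no short dicycles. We obtain them by placing quadratic residues along the moment curve.

### 5.1 Number-Theoretic Preliminaries

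Let $p$ be an odd prime, let $\chi$ be its quadratic character, and let $1\le k<p$. We use two classical facts.

First, if $j\le k$, a multiset of $j$ elements of $\mathbb F_p$ is determined by its first $j$ power sums. This follows from Newton's identities.

Second, every $f\in\mathbb F_p[z]$ of degree at most $k$ satisfies

$$\Big|\sum_{z\in\mathbb F_p}\chi(z)e^{2\pi i f(z)/p}\Big|\le k\sqrt p. \tag{9}$$

The sum is zero if $f$ is constant. Otherwise (9) is Weil's bound [Sc76, Ch. II, Theorem 2G].

### 5.2 The Digraphs

Take two copies $V_1,V_2$ of $\mathbb F_p^k$. For $u\in V_1$ and $z\ne0$, join $u$ to $u+(z,z^2,\dots,z^k)\in V_2$. Direct this edge towards $V_2$ if $\chi(z)=1$, and towards $V_1$ otherwise. Let $A$ be the resulting set of $p^k(p-1)$ arcs. For $n\ge2p^k$, consider the inequality $x(A)\le b$ with the least valid $b$.

**Lemma 7.** *With $\delta_0=k\sqrt p\,\lceil\log_2(2p^k)\rceil/(p-1)$, this inequality has*

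$$s\ge2-2\delta_0,\qquad d\ge2-\frac1{k+1}-2\delta_0 .$$

*Proof.* Let $K$ be the adjacency matrix of $A$ minus its transpose. Its $V_1\times V_2$ block is a convolution on $\mathbb F_p^k$, whose eigenvalues are sums of the form (9). Thus $\|K\|\le k\sqrt p$. For disjoint $S,T$ it follows that $K(S,T)\le k\sqrt p\,(|S|+|T|)/2$.

As Alon and Spencer [AS92] do for Paley tournaments, bisect a given ordering of $V_1\cup V_2$ repeatedly. Every pair of vertices is separated exactly once. Each of the $\lceil\log_2(2p^k)\rceil$ rounds contributes at most $k\sqrt p\,p^k$ to the number of forward arcs minus the number of backward arcs. Hence $b\le(1+\delta_0)|A|/2$, and $s\ge2-2\delta_0$.

A dicycle of length $2j$ in $A$ uses $j$ residues and $j$ non-residues whose first $k$ power sums agree. This is impossible for $j\le k$. So every dicycle in $A$ has length at least $2k+2$. The vector that equals $1-1/(2k+2)$ on $A$ and 0 elsewhere therefore lies in $P_d$. This gives $d\ge(1-\frac1{2k+2})s$, and the bound on $d$ follows. ∎

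### 5.3 Facets

The duality argument of [GH96, Theorem 2] can be applied to both strengths at once.

**Lemma 8.** *For every inequality with strengths $s,d$ and every $\lambda\ge0$, there is a facet-defining inequality with strengths $s',d'$ such that*

$$\lambda(2-s')+(2-d')\le\lambda(2-s)+(2-d).$$

*Proof.* Let $a_ix\le b_i$ be the facet-defining inequalities other than the nonnegativity constraints, and let $s_i,d_i$ be their strengths. By duality there are $w_i\ge0$ with $a\le\sum w_ia_i$ and $\sum w_ib_i\le b$. Put $\theta_i=w_ib_i/\sum_jw_jb_j$. Maximizing over $P$ gives $s\le\sum\theta_is_i$, and maximizing over $P_d$ gives $d\le\sum\theta_id_i$. So some $i$ has $\lambda s_i+d_i\ge\lambda s+d$. ∎

Let $D_n(\alpha)$ be the largest dicycle strength of a facet-defining inequality of strength at least $2-n^{-\alpha}$.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for fixed $0<\alpha<1/2$ and large $n$,*

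$$2-\frac1{\lceil1/(2\alpha)\rceil}-o(1)\le D_n(\alpha)\le2-\frac{c\,\alpha}{\ln(1/\alpha)} .$$

*Moreover, $D_n(\alpha)\to3/2$ if $1/4<\alpha<1/2$, whereas $D_n(\alpha)\ge5/3-o(1)$ if $\alpha<1/4$. The upper bounds hold for all inequalities of strength at least $2-n^{-\alpha}$, whether or not they define facets.*

*Proof.* Put $k=\lceil1/(2\alpha)\rceil-1$, so that $k\ge1$ and $\alpha<1/(2k)$. Let $p$ be the largest prime with $2p^k\le n$. By Bertrand's postulate, $\delta_0=O(n^{-1/(2k)}\log n)=o(n^{-\alpha})$. Lemmas 7 and 8, with $\lambda=n^\alpha$, give a facet with

$$n^\alpha(2-s')+(2-d')\le\frac1{k+1}+o(1).$$

Both terms on the left are nonnegative, and the right-hand side is less than 1 for large $n$. Hence $s'\ge2-n^{-\alpha}$ and $d'\ge2-1/(k+1)-o(1)$. This proves all the lower bounds.

For the general upper bound, put $\eta=c\alpha/(2\ln(1/\alpha))$. If $c$ is a small enough absolute constant, then $\eta\le10^{-3}$ and $512\,\eta\ln(1/\eta)\le\alpha/2$. For large $n$, Theorem 6 then shows that $d\ge2-2\eta$ implies $s<2-n^{-\alpha}$.

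For $\alpha>1/4$, Theorem 4 gives $d\le\frac32+80n^{1/4-\alpha}=\frac32+o(1)$. ∎

## 6 Dicycle Strength of the Polytope

Finally we drop the requirement on strength. The largest dicycle strength of an inequality is the integrality gap $t(P_d,P_{AC})$ of the dicycle relaxation, and it is attained by a facet [GH96].

The new part of the next theorem is the upper bound. A lower bound of the same order can also be derived from the randomly oriented graphs of large girth used in [NV01]. Our argument is in the spirit of Matsaev's theorem, in which the skew part of a Volterra operator controls its symmetric part [GK70].

**Theorem 10.** $\displaystyle\ 2-O\Big(\frac{\log\log n}{\log n}\Big)\le t(P_d,P_{AC})\le2-\frac1{128\ln4n}.$

*Proof.* For the lower bound, use Lemma 7 with a prime $p=\Theta(\log^6n)$ and $k=\lfloor\ln(n/2)/\ln p\rfloor$. Then $\delta_0=O(1/\log n)$.

For the upper bound, take a reduced inequality $\mu x\le b$ with $y$ as in Lemma 1. Put $\xi=\Delta(\mu)+y(\mu)$, which is positive because $K\ne0$. Put $\tau=2\ln4n$. By Lemma 1 it suffices to show that $\tau\xi>1/4$. Suppose that $\tau\xi\le1/4$.

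We first rescale the vertices. The dual of the semidefinite program defining $\Delta(\mu)$ supplies nonnegative numbers $w'_u,w''_u$, of total sum $\Delta(\mu)$, with

$$f^TKg\le\sum_u(w'_uf_u^2+w''_ug_u^2)\qquad\text{for all } f,g\in\mathbb R^V.$$

Average this with the same inequality for the pair $(g,-f)$. With $w=w'+w''$, we get

$$f^TKg\le\tfrac12\sum_uw_u(f_u^2+g_u^2).$$

Put $Y(u,v)=\mu(u,v)y(u,v)$ and $\ell_u=\frac12\sum_v(Y(u,v)+Y(v,u))$. Then $\sum_u\ell_u=y(\mu)$ and $f^TYg\le\sum_u\ell_u(f_u^2+g_u^2)$.

Let $G$ be the diagonal matrix with entries $(w_u+\ell_u)/\xi+1/n$, so that $\operatorname{tr}G=2$. Write

$$B=G^{-1/2}\mu G^{-1/2}=S+N,\qquad Y'=G^{-1/2}YG^{-1/2},$$

where $S$ is symmetric and $N$ is skew-symmetric. The bounds above give operator norms $\|N\|\le\xi/2$ and $\|Y'\|\le2\xi$. The test vector $G^{1/2}\mathbf 1$ shows that $S$ has an eigenvalue at least $1/2$. Hence $Z=\operatorname{tr}e^{\tau S}\ge4n$.

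Expand $\operatorname{tr}B^m$ as a sum over closed walks with nonnegative weights. Each such walk has length at least 1, so $\operatorname{tr}B^m\le m\operatorname{tr}(Y'B^{m-1})$ for every $m\ge1$. Multiplying by $\tau^m/m!$ and summing gives

$$\operatorname{tr}e^{\tau B}-n\le\tau\operatorname{tr}(Y'e^{\tau B}). \tag{10}$$

Next, iteration of Duhamel's formula gives

$$e^{\tau B}-e^{\tau S}=\sum_{m\ge1}\int e^{t_0S}Ne^{t_1S}\cdots Ne^{t_mS}\,dt_1\cdots dt_m .$$

The integral is over $t_0,\dots,t_m\ge0$ with sum $\tau$, a region of volume $\tau^m/m!$. Apply Hölder's inequality for Schatten norms, with exponents $\tau/t_i$. The integrand has trace norm at most $\|N\|^m\prod_iZ^{t_i/\tau}=\|N\|^mZ$. Therefore, in the trace norm,

$$\|e^{\tau B}-e^{\tau S}\|_1\le(e^{\tau\xi/2}-1)Z\le Z/7 .$$

The left-hand side of (10) is thus at least $(\frac67-\frac14)Z=\frac{17}{28}Z$. The right-hand side is at most $2\tau\xi\cdot\frac87Z\le\frac{16}{28}Z$. This is a contradiction. ∎

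Discrepancy alone cannot improve this upper bound. Give the arc $(i,j)$ weight proportional to $1/(j-i)$ for $i<j$. These weights are acyclic, so $y(\mu)=0$ for a suitable $y$. Yet Hilbert's inequality gives $\Delta(\mu)=O(1/\log n)$.

Two questions remain open. The first is the exact order of $2-t(P_d,P_{AC})$. The second is whether the lower bound in Theorem 9 is the truth, that is, whether $D_n(\alpha)\to2-1/k$ whenever $\frac1{2k}<\alpha<\frac1{2k-2}$. We have proved this for $k=2$.
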